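# Robust risk management with an unknown radius

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Risk management; Conditional Value-at-Risk; Competitive analysis

## Abstract

A robust portfolio is computed for a set of probability measures whose radius is seldom known. We determine the worst-case cost of this ignorance for an investor who can rebalance. Losses are bounded, nonnegative and convex in the portfolio. The probabilities move arbitrarily inside an unknown member of a known nested family of convex sets. Performance is the risk of the empirical distribution of the losses, under a continuous law-invariant convex risk measure.

For every coherent risk measure of this kind, the investor can asymptotically stay within a factor $e$ of the optimal robust risk for the true radius. For one explicit spectral risk measure, no smaller factor works in all markets. For Conditional Value-at-Risk at level $\beta\in(0,1)$, the best factor is $(1+\sqrt\beta)^2/(1+2\sqrt\beta)<4/3$. Both constants follow from complete descriptions of the continuous nondecreasing functions of the optimal robust risk that can be guaranteed in every market. The factor $1$ is possible exactly for risk measures that are quasi-convex under mixtures, such as the entropic risk. With two unknown radii, no constant factor covers all coherent risk measures.

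## 1. Introduction

A risk measure ranks financial positions by the capital needed to make them acceptable. Coherent risk measures (Artzner et al., 1999) and convex risk measures (Föllmer and Schied, 2002) reward diversification and lead to convex portfolio problems. Those in common use depend only on the distribution of the loss. Examples are Conditional Value-at-Risk, or CVaR (Rockafellar and Uryasev, 2002), and its averages over several levels, called spectral risk measures (Acerbi, 2002).

When this distribution is uncertain, one minimizes the largest risk over a scenario set of probability measures. Zhu and Fukushima (2009) did so for CVaR. Fertis, Baes and Lüthi (2012) studied such robust risk measures in general. They showed how to optimize the Robust CVaR when the scenarios are mixtures of given regimes, with weights in a norm ball of radius $\delta$. They also pointed out that the optimal portfolio is unavailable in practice, because $\delta$ is unknown, and they tested portfolios designed for a wrong radius.

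There are two established responses to this difficulty. If the data come from one fixed distribution, the radius can be calibrated statistically (Mohajerin Esfahani and Kuhn, 2018; Aigner et al., 2023). This gives no information about a crisis that has not yet occurred. Alternatively, one can seek a single decision that compromises between all radii (Ben-Tal et al., 2006; Chassein and Goerigk, 2018; Long et al., 2023). No fixed portfolio, however, is always within a constant factor of the optimum for every radius.

In this paper, the investor rebalances as losses are observed, while the probabilities move freely inside the true scenario set. We compare the risk of the whole loss record with $V(\delta)$, the optimal robust risk for the true radius. Detecting that a radius is too small is easy. The obstacle is that losses incurred before and after a change of portfolio are pooled, and the pooled risk can exceed the risk of each part.

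We assume bounded nonnegative losses that are convex in the portfolio, and continuous law-invariant convex risk measures. The smallest factor $c$ such that $cV(\delta)$ can be guaranteed asymptotically in every market is then the following.

| Nominal risk measure | Best factor |
|---|---|
| Coherent, worst case over the class | $e$ |
| CVaR at level $\beta\in(0,1)$ | $(1+\sqrt\beta)^2/(1+2\sqrt\beta)$ |
| Quasi-convex under mixtures, and no other | $1$ |

The upper bounds hold for every nested family of convex scenario sets, including Wasserstein and divergence balls. The lower bounds already hold for the sets of Fertis et al. (2012). In the first two rows we determine all continuous nondecreasing guarantees, linear or not.

The closest earlier work concerns sequential decisions. Even-Dar et al. (2006) showed that vanishing regret is impossible for mean-variance and Sharpe criteria. Chen et al. (2026) keep the realized CVaR below a target that is fixed in advance. Opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026) steers an average payoff to the convex hull of prescribed responses to an opponent's unknown set of actions. Proposition 2.1 below is an elementary version of that idea. The question it leaves, which we answer, is how small the risk on this convex hull can be made. The constant $e$ is the optimal ratio of randomized online bidding (Chrobak et al., 2008). Our contribution there is to prove that the problem for coherent risk measures is equivalent to the linear system behind bidding.

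We proceed in four steps.

- In Section 2, we define guarantees and characterize those valid for all coherent risk measures.
- In Section 3, we characterize the guarantees for CVaR by one inequality, and compute the portfolios by convex programming.
- In Section 4, we identify the risk measures for which an unknown radius costs nothing.
- In Section 5, we show that simpler rules fail, and that Section 2 does not extend to two unknown radii.

## 2. Adaptive guarantees and their representation

We work with losses instead of rewards. The Wasserstein distance between two laws on $\mathbb R$ is denoted by $d$, and the unit simplex of $\mathbb R^m$ by $\Delta_m$. Standard facts are collected in the appendix.

**Definition 2.1.** A *nominal risk measure* is a real-valued function $\rho$ of bounded random losses on an atomless probability space with the following properties:

- It is nondecreasing and convex, $\rho(0)=0$, and $\rho(Y+a)=\rho(Y)+a$ for $a\in\mathbb R$.
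- It depends only on the law $F$ of $Y$, so that we may write $\rho(F)$.
- For every $B$, it is $d$-continuous on the laws on $[0,B]$.

It is *coherent* if it is also positively homogeneous.

The continuity is uniform, by compactness. It is automatic for risk measures that are real-valued on $L^1$ (Ruszczyński and Shapiro, 2006).

**Definition 2.2.** A *market* consists of:

- a measurable space $\Omega$;
- a loss $L:\Delta_m\times\Omega\to[0,B]$, convex and continuous in the portfolio $\theta$ and measurable in the state $\omega$;
- nonempty convex sets $S_\delta$ of probability measures on $\Omega$, nondecreasing in $\delta\ge0$.

The market is *two-stage* if $\Omega$ is a finite subset of $\mathbb R^m_+$, $L(\theta,\omega)=\theta^T\omega$, and

$$
S_\delta=\Big\{\sum_{l=1}^r\xi_lP_l:\ \xi\in\Delta_r,\ \|\xi-\xi_0\|\le\delta\Big\}
$$

for some regimes $P_1,\dots,P_r$, some $\xi_0\in\Delta_r$ and some norm.

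For assets with bounded returns $X_i$ of either sign, one can take the downside loss $L=(-\sum_i\theta_iX_i)_+$.

Let $F(\theta,P)$ be the law of $L(\theta,\cdot)$ under $P$. It is affine in $P$ and continuous in $\theta$. For a nonempty set $C$ of probability measures, put

$$
V(C)=\min_{\theta\in\Delta_m}\ \sup_{P\in C}\rho\big(F(\theta,P)\big),\qquad V(\delta)=V(S_\delta).
$$

The minimum exists by lower semicontinuity.

In period $s=1,2,\dots$, the investor chooses a portfolio $\pi_s$ from past observations, possibly at random. The state $\omega_s$ is then drawn. We call $(\omega_s)$ a *$\delta$-process* if the conditional law of $\omega_s$, given everything that precedes it, always belongs to $S_\delta$. The investor knows the market but not $\delta$. We write $\hat F_T$ for the empirical law of the losses $L(\pi_s,\omega_s)$, $s\le T$.

**Definition 2.3.** Let $G:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing. It is *attainable* in a market if, for every $\varepsilon>0$, there are a strategy and a time $T_0$ such that

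$$
\Pr\big[\rho(\hat F_T)>G(V(\delta))+\varepsilon\big]\le\varepsilon
$$

for all $T\ge T_0$, all $\delta$ and all $\delta$-processes. It is a *guarantee* for $\rho$ if it is attainable in every market.

The letter $G$ always denotes a function of this kind. The time $T_0$ does not depend on the process, so the definition covers changes of regime that occur arbitrarily late.

We first reduce attainability to a static problem. A *ladder* consists of numbers $0<v_1<\dots<v_n$ and nonempty convex sets $C_1\subseteq\dots\subseteq C_n$ of probability measures with $V(C_j)\le v_j$. Given portfolios $\theta_1,\dots,\theta_n$, let $\mathcal M_j=\{F(\theta_j,P):P\in C_j\}$, which is convex. Consider the condition

$$
\rho(F)\le G(v_k)\quad\text{for all }k\text{ and all }F\in\operatorname{conv}(\mathcal M_1\cup\dots\cup\mathcal M_k). \tag{2.1}
$$

**Proposition 2.1.** *Suppose that every ladder of a market admits portfolios satisfying (2.1). Then $G$ is attainable in that market.*

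*More precisely, for every $n\ge1$ and $\eta\in(0,1)$, there is a deterministic strategy with the following property. For every $\delta$-process, with probability at least $1-\eta$ and for all $T$ simultaneously, $\hat F_T$ is within distance*

$$
\varepsilon_T=B\left(\sqrt{\frac{2n\ln(4T^2/\eta)}{T}}+\frac nT\right)
$$

*of a law on $[0,B]$ whose risk is at most $G(V(\delta)+B/n)$.*

**Proof.** Let $v_j=jB/n$, and let $C_j$ be the union of the sets $S_\delta$ with $V(\delta)\le v_j$. Discard the indices for which $C_j$ is empty.

Each $C_j$ is convex, as a union of nested convex sets. For the radii entering this union, the sets $\{\theta:\sup_{P\in S_\delta}\rho(F(\theta,P))\le v_j\}$ are nonempty, compact and nested. They have a common point, so $V(C_j)\le v_j$. We have a ladder, and we take portfolios $\theta_j$ satisfying (2.1).

The strategy goes through the indices in increasing order and holds $\theta_j$ during stage $j$. Put $\gamma_h=\sqrt{2h\ln(4h^2/\eta)}$. After $h$ periods of stage $j<n$, let $\hat H$ be the empirical law of the losses of this stage. The stage ends as soon as

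$$
h\,d(\hat H,\mathcal M_j)\ge B\gamma_h .
$$

Fix a $\delta$-process and let $k$ be the smallest index with $v_k\ge V(\delta)$. Then $S_\delta\subseteq C_k$ and $v_k\le V(\delta)+B/n$.

Condition on the history at the start of stage $k$, if that stage is reached. Let $Y_1,Y_2,\dots$ be the subsequent losses of $\theta_k$, and let $F_i\in\mathcal M_k$ be their conditional distribution functions. The functions

$$
D_h(y)=\sum_{i\le h}\big(\mathbf 1\{Y_i\le y\}-F_i(y)\big)
$$

form a martingale in $L^2([0,B],dy/B)$ with increments of norm at most $1$. Since $\mathcal M_k$ is convex, $h\,d(\hat H,\mathcal M_k)\le B\|D_h\|_2$. By (A.2), stage $k$ ends with probability at most $\sum_h\eta/(2h^2)<\eta$.

Outside this event, only stages $j\le k$ occur. Suppose that stage $j$ has lasted $h_j\ge1$ periods by time $T$, with empirical law $\hat H_j$. It did not end after $h_j-1$ periods, and one more observation contributes at most $B$. Hence some $H_j\in\mathcal M_j$ satisfies $h_j\,d(\hat H_j,H_j)\le B(\gamma_{h_j}+1)$.

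Summing and using $\sum_j\sqrt{h_j}\le\sqrt{nT}$, we get $d\big(\hat F_T,\sum_j(h_j/T)H_j\big)\le\varepsilon_T$. This mixture has risk at most $G(v_k)$ by (2.1). Attainability follows from the uniform continuity of $\rho$, and of $G$ on $[0,2B]$. $\square$

If $\rho$ is $\Lambda$-Lipschitz for $d$, the conclusion gives

$$
\rho(\hat F_T)\le G\big(V(\delta)+B/n\big)+\Lambda\varepsilon_T .
$$

The error does not depend on the number of assets or regimes.

The next proposition is the source of our lower bounds for one unknown radius.

**Proposition 2.2.** *Suppose that $G$ is attainable for $\rho$ in every two-stage market with $m$ assets and $n$ regimes. Let $P_1,\dots,P_n$ be finitely supported laws on $\mathbb R^m_+$, let $L(\theta,\omega)=\theta^T\omega$, and let $v_k\ge V(\operatorname{conv}\{P_1,\dots,P_k\})$. For any $\lambda_1,\dots,\lambda_n>0$, there are portfolios $\theta_1,\dots,\theta_n$ such that*

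$$
\rho\left(\frac{\sum_{j\le k}\lambda_jF(\theta_j,P_j)}{\sum_{j\le k}\lambda_j}\right)\le G(v_k),\qquad k=1,\dots,n. \tag{2.2}
$$

**Proof.** Fix $0<\varepsilon<1/n$. For $M>1$, take $\xi_0=(1,0,\dots,0)$, the norm $\|\xi\|=\sum_jM^j|\xi_j|$, and $\delta_k=2M^k$.

The set $S_{\delta_k}$ contains $P_1,\dots,P_k$, and its weight vectors satisfy $\sum_{j>k}\xi_j\le2/M$. Moving this mass to $P_1$ changes any loss law by at most $2B/M$. Thus $V(\delta_k)\le v_k+\varepsilon$ for all $k$, if $M$ is large.

Take the strategy given by Definition 2.3. Draw the states from $P_1$ for $\lceil\lambda_1R\rceil$ periods, then from $P_2$ for $\lceil\lambda_2R\rceil$ periods, and so on. Up to the end $T_k$ of phase $k$, this process coincides with a $\delta_k$-process. For large $R$, with probability at least $1-n\varepsilon$,

$$
\rho(\hat F_{T_k})\le G(v_k+\varepsilon)+\varepsilon\quad\text{for all }k.
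$$

By Lemma A.1, with positive probability the average portfolios of the phases satisfy (2.2) with right-hand side $G(v_k+\varepsilon)+2\varepsilon$. Let $\varepsilon\to0$ and use the compactness of $\Delta_m$. $\square$

The value $V(\delta)$ is the natural benchmark. An investor who knows $\delta$ obtains it by holding the robust portfolio. In a two-stage market with $\rho$ concave in the law, as spectral risk measures are, this investor cannot guarantee less. Indeed, the minimax theorem gives $P\in S_\delta$ with $V(\{P\})=V(\delta)$, and Lemma A.1 applies to independent draws from $P$.

We now define the coherent risk measure that will turn out to be the hardest:

$$
\rho^*=\sum_{l\ge1}\mu_l\,\mathrm{CVaR}_{1-\alpha_l},\qquad \mu_l=\frac1{(e-1)\,l!},\qquad \alpha_l=\frac1{(l!)^3}. \tag{2.3}
$$

The weights sum to $1$, and the series converges uniformly on the laws on $[0,B]$. So $\rho^*$ is a coherent nominal risk measure. Its key feature is that losses of very different rarity add up, even when they occur in different regimes.

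**Lemma 2.1.** *For every $N\ge1$, there are nonnegative two-valued random variables $Z_1,Z_2,\dots$ with $\rho^*(Z_i)\le1$ and the following property. If $k\le N$, $a_{ji}\ge0$, and $F_j$ is the law of a finite sum $\sum_ia_{ji}Z_i$, then*

$$
\rho^*\Big(\frac1k\sum_{j\le k}F_j\Big)\ge\frac1{1+3/N}\sum_i\max_{j\le k}a_{ji}. \tag{2.4}
$$

**Proof.** Let $U$ be uniform on $[0,1]$. With $h=N+i$, put

$$
Z_i=\frac{\mathbf 1\{U\le h\alpha_h\}}{(1+3/N)\mu_h}.
$$

Comparing with geometric series, we find

$$
(1+3/N)\rho^*(Z_i)=\sum_l\frac{\mu_l}{\mu_h}\min\Big\{1,\frac{h\alpha_h}{\alpha_l}\Big\}
\le h\sum_{l<h}\Big(\frac{l!}{h!}\Big)^2+\sum_{l\ge h}\frac{h!}{l!}
\le\frac4{3h}+1+\frac1h .
$$

Hence $\rho^*(Z_i)\le1$.

The mixture in (2.4) gives probability at least $h\alpha_h/k\ge\alpha_h$ to losses of size at least $\max_ja_{ji}/((1+3/N)\mu_h)$. Its $\mathrm{CVaR}_{1-\alpha_h}$ is therefore at least this number. Multiply by $\mu_h$ and sum over $i$. The remaining terms of (2.3) are nonnegative. $\square$

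**Theorem 2.1.** *The following statements are equivalent.*

*(a) $G$ is a guarantee for every coherent nominal risk measure.*

*(b) $G$ is attainable for $\rho^*$ in every two-stage market.*

*(c) For all $n$ and all $0<v_1<\dots<v_n$, there are $p_1,\dots,p_n\in\Delta_n$, with $p_{ji}=0$ for $i<j$, such that*

$$
\sum_{i=1}^nv_i\max_{j\le k}p_{ji}\le G(v_k),\qquad k=1,\dots,n. \tag{2.5}
$$

**Proof.** Clearly (a) implies (b).

Assume (b). Take $N\ge n$ and the variables of Lemma 2.1. Consider $n$ assets and $n$ regimes. In regime $P_j$, asset $i$ loses $v_iZ_i$ if $i\ge j$, and $v_jZ_j$ if $i<j$.

Asset $k$ has the same loss law in the first $k$ regimes, so $V(\operatorname{conv}\{P_1,\dots,P_k\})\le v_k$. Apply Proposition 2.2 with equal weights. Obtain $p_j$ from $\theta_j$ by transferring the weights of the assets $i<j$ to asset $j$. Then $F(\theta_j,P_j)$ is the law of $\sum_ip_{ji}v_iZ_i$.

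By (2.2) and (2.4), inequality (2.5) holds with right-hand side $(1+3/N)G(v_k)$. A limit point of $(p_1,\dots,p_n)$ as $N\to\infty$ satisfies (c).

Assume (c). Let $\rho$ be coherent and take a ladder in any market. Let $\vartheta_i$ attain $V(C_i)$, and define

$$
\theta_j=\sum_{i\ge j}p_{ji}\vartheta_i .
$$

A law $F$ in (2.1) is the law of $L(\theta_J,\omega)$, where $J\le k$ is a random index and, given $J=j$, the state $\omega$ has a law in $C_j$. Since $L$ is convex and nonnegative,

$$
L(\theta_J,\omega)\le\sum_i\Big(\max_{j\le k}p_{ji}\Big)Y_i,\qquad Y_i=\mathbf 1\{J\le i\}\,L(\vartheta_i,\omega).
$$

We claim that $\rho(Y_i)\le v_i$. This is clear if $\Pr[J\le i]=0$. Otherwise, the conditional law $P$ of $\omega$ given $J\le i$ belongs to $C_i$, because the sets are nested and convex. The law of $Y_i$ is a mixture of $F(\vartheta_i,P)$ and the point mass at $0$. It is thus stochastically smaller than $F(\vartheta_i,P)$, which proves the claim.

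Coherence and (2.5) now give $\rho(F)\le G(v_k)$. Proposition 2.1 yields (a). $\square$

**Theorem 2.2.** *The function $G(v)=ev$ is a guarantee for every coherent nominal risk measure. For every $c<e$, there is a two-stage market in which $G(v)=cv$ is not attainable for $\rho^*$.*

System (2.5) is a form of the linear program for online bidding in Chrobak et al. (2008), who proved that the folklore ratio $e$ is optimal. We include a short derivation.

**Proof.** Put $v_{n+1}=\infty$ and

$$
p_{ji}=\int_{[v_j,ev_j]\cap[v_i,v_{i+1})}\frac{db}b .
$$

Then $p_j\in\Delta_n$ and $p_{ji}=0$ for $i<j$. For $j\le k$, the number $v_ip_{ji}$ is at most the length of $[0,ev_k]\cap[v_i,v_{i+1})$. These lengths sum to at most $ev_k$, so (2.5) holds.

Conversely, suppose that (2.5) holds for $G(v)=cv$ and $v_i=q^i$, where $q>1$. Let $x_{ji}=\max_{l\le j}p_{li}-\max_{l<j}p_{li}$, an empty maximum being $0$. These numbers are nonnegative and vanish for $i<j$.

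For each $k\le n$, we have $\sum_{j\le k\le i}x_{ji}\ge\sum_{i\ge k}p_{ki}=1$. Summing over $k$ gives

$$
\sum_{j\le i}(i-j+1)\,x_{ji}\ge n .
$$

By (2.5), $\sum_{j\le k}\sum_iq^ix_{ji}\le c\,q^{\min\{k,n\}}$ for all $k\ge1$. Multiply by $(q-1)q^{-k}$ and sum over all $k\ge1$. Using $q^y\ge e\,y\ln q$, we obtain

$$
c\big(n(q-1)+1\big)\ge\sum_{j\le i}q^{\,i-j+1}x_{ji}\ge e\,n\ln q .
$$

Let $n\to\infty$ and then $q\downarrow1$. This gives $c\ge e$, and Theorem 2.1 completes the proof. $\square$

The resulting strategy diversifies over radii. If $v$ is the smallest level of robust risk not yet refuted by the data, it holds a log-uniform blend of the robust portfolios for the levels between $v$ and $ev$.

## 3. Conditional Value-at-Risk

Throughout this section, $\beta\in(0,1)$, $\alpha=1-\beta$ and $\rho=\mathrm{CVaR}_\beta$. This risk measure is $(1/\alpha)$-Lipschitz for $d$.

### 3.1. Attainable guarantees

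For CVaR, a guarantee can be checked on two levels of risk at a time.

**Theorem 3.1.** *The following statements are equivalent.*

*(a) $G$ is a guarantee for $\mathrm{CVaR}_\beta$.*

*(b) $G$ is attainable in every two-stage market with two assets and two regimes.*

*(c) $G(v)\ge v$ for all $v$, and*

$$
\frac{G(u)-u}{v-u}+\frac{G(v)-v}{\beta u}\ge1\qquad\text{for all }0<u<v. \tag{3.1}
$$

*In particular, $G(v)=cv$ is a guarantee if and only if*

$$
c\ge c_\beta:=\frac{(1+\sqrt\beta)^2}{1+2\sqrt\beta}.
$$

**Proof.** Clearly (a) implies (b).

Assume (b), and fix $0<u<v$ and $0<\varepsilon<\alpha$. In regime $P_1$, asset 1 loses $\alpha u/\varepsilon$ with probability $\varepsilon$ and nothing otherwise, while asset 2 loses $v$. In regime $P_2$, both assets lose $v$.

Proposition 2.2 applies with $(v_1,v_2)=(u,v)$ and $(\lambda_1,\lambda_2)=(\beta,\alpha)$. Let $z$ be the weight of asset 2 in $\theta_1$. For $k=1$, inequality (2.2) reads

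$$
u+z(v-u)\le G(u). \tag{3.2}
$$

For $k=2$, the mixture has mass $\beta\varepsilon$ at a loss of at least $(1-z)\alpha u/\varepsilon$, and a further mass $\alpha$ at $v$. Averaging over the former and over mass $\alpha-\beta\varepsilon$ of the latter gives

$$
v+(1-z)\beta u-\beta\varepsilon v/\alpha\le G(v). \tag{3.3}
$$

Inequality (3.2) shows that $G(u)\ge u$. Eliminating $z$ and letting $\varepsilon\to0$ gives (3.1).

Assume (c). Take a ladder in any market and put $g_j=G(v_j)$. We construct portfolios satisfying (2.1) in three steps.

*Step 1: monotone certificates.* For $x\in\mathbb R^2$, write $\sigma(x)=x_1+x_2$ and

$$
f_x(y)=\max\Big\{y-x_1,\ -\frac\alpha\beta x_2\Big\}.
$$

This function is jointly convex in $(x,y)$, nondecreasing in $y$, and nonincreasing in each coordinate of $x$. With $t=x_1-\alpha x_2/\beta$, we have $f_x(y)=(y-t)_+-\alpha x_2/\beta$ and $t+x_2/\beta=\sigma(x)$. Hence

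$$
E f_x(Y)\le0\iff t+\frac1\alpha E(Y-t)_+\le\sigma(x). \tag{3.4}
$$

By (A.1), either inequality implies $\rho(Y)\le\sigma(x)$. Define

$$
K_j=\big\{x:\ \text{some }\theta\in\Delta_m\text{ satisfies }E_Pf_x(L(\theta,\cdot))\le0\text{ for all }P\in C_j\big\}.
$$

These sets are convex and upward closed, and $K_1\supseteq\dots\supseteq K_n$. They are closed because $\Delta_m$ is compact. They lie in $\mathbb R^2_+$ because $L\ge0$.

Let $\vartheta_j$ attain $V(C_j)$. By (A.1) and the minimax theorem, a single $t\in[0,B]$ satisfies

$$
t+\frac1\alpha E_P\big(L(\vartheta_j,\cdot)-t\big)_+\le v_j\qquad\text{for all }P\in C_j.
$$

In particular, $t\le v_j$. Put $y^j_2=\beta(v_j-t)$ and $y^j_1=v_j-y^j_2$. By (3.4),

$$
y^j\in K_j,\qquad\sigma(y^j)=v_j,\qquad \alpha v_j\le y^j_1\le v_j,\qquad 0\le y^j_2\le\beta v_j. \tag{3.5}
$$

*Step 2: two levels.* Fix $j<k$. We claim that there are $x\in K_j$ and $x'\in K_k$ with $x\le x'$, $\sigma(x)=g_j$ and $\sigma(x')=g_k$. Start from

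$$
z=\min\Big\{1,\frac{g_j-v_j}{v_k-v_j}\Big\},\qquad x=(1-z)y^j+zy^k,\qquad x'=\max\{x,y^k\},
$$

where the last maximum is taken coordinatewise. Then $x\in K_j$, $x'\in K_k$ and $\sigma(x)\le g_j$.

Since $\sigma(y^j)<\sigma(y^k)$, at most one coordinate of $y^j-y^k$ is positive. By (3.5), the first coordinate is at most $v_j-\alpha v_k\le\beta v_j$, and the second is at most $\beta v_j$. Therefore, by (c),

$$
\sigma(x')\le v_k+(1-z)\beta v_j\le g_k .
$$

Increase $x'$ until $\sigma(x')=g_k$. Then move $x$ along the segment towards $x'$ until $\sigma(x)=g_j$, which is possible since $g_j\le g_k$. The sets are upward closed, so the claim follows.

*Step 3: all levels.* The set $\{a:(g_j-a,a)\in K_j\}$ is a nonempty compact interval $[a_j^-,a_j^+]$. For $j<k$, Step 2 gives $a_j^-\le a_k^+$ and $a_k^-\le a_j^++g_k-g_j$. Thus

$$
a_i^--(g_i-g_j)_+\le a_j^+\qquad\text{for all }i,j.
$$

Following the extension formula of McShane (1934), define

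$$
A(g)=\max_i\big\{a_i^--(g_i-g)_+\big\}.
$$

Then $A(g_j)\in[a_j^-,a_j^+]$, and both $A(g)$ and $g-A(g)$ are nondecreasing in $g$. The points $x^j=(g_j-A(g_j),A(g_j))$ therefore satisfy

$$
x^j\in K_j,\qquad\sigma(x^j)=g_j,\qquad x^1\le x^2\le\dots\le x^n. \tag{3.6}
$$

Let $\theta_j$ be a portfolio witnessing $x^j\in K_j$. For $j\le k$ and $F\in\mathcal M_j$, we have $\int f_{x^k}\,dF\le\int f_{x^j}\,dF\le0$. The inequality $\int f_{x^k}\,dF\le0$ is linear in $F$, so it holds on the convex hull in (2.1). By (3.4), the risk there is at most $g_k$. Proposition 2.1 yields (a).

Finally, let $G(v)=cv$ and write $q=v/u$. Condition (3.1) becomes

$$
(c-1)\Big(\frac1{q-1}+\frac q\beta\Big)\ge1\qquad\text{for all }q>1.
$$

The bracket has minimum $(1+2\sqrt\beta)/\beta$, attained at $q=1+\sqrt\beta$. The condition is thus $c\ge1+\beta/(1+2\sqrt\beta)=c_\beta$. $\square$

We have $c_{0.9}\approx1.311$ and $c_{0.975}\approx1.328$, and $c_\beta$ increases to $4/3$ as $\beta\to1$.

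The restriction to nonnegative losses is mild here. The CVaR of a signed loss is at most the CVaR of its positive part, with equality when its Value-at-Risk is nonnegative. Suppose that a portfolio minimizing the Robust CVaR of the signed loss has nonnegative Value-at-Risk under every $P\in S_\delta$. Then $V(\delta)$, computed for the downside loss, equals that minimum, and the guarantee also bounds the realized CVaR of the signed losses.

### 3.2. Dual problem

Consider a two-stage market and radii with $0<V(\delta_1)<\dots<V(\delta_n)$. Write $x^j=(t_j+\alpha b_j,\ \beta b_j)$, and dualize the maximum over $\xi$ as in Theorem 3.1 of Fertis et al. (2012). With $\|\cdot\|_*$ the dual norm, the search for nondecreasing certificates becomes

$$
\begin{aligned}
\min\quad&c\\
\text{s.t.}\quad&t_j+b_j\le c\,V(\delta_j),\\
&b_j\ge\tau_j+\xi_0^Tw_j+\delta_j\|w_j\|_*,\\
&\tau_j+w_{jl}\ge\alpha^{-1}E_{P_l}\big(\theta_j^T\omega-t_j\big)_+,\qquad l=1,\dots,r,\\
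&b_j\le b_{j+1},\qquad t_j+\alpha b_j\le t_{j+1}+\alpha b_{j+1},\qquad j<n,\\
&\theta_j\in\Delta_m,\quad w_j\in\mathbb R^r,\quad t_j,b_j,\tau_j\in\mathbb R,\qquad j=1,\dots,n.
\end{aligned}
$$

This problem consists of $n$ Robust CVaR problems joined by $2(n-1)$ linear inequalities. It can be written as a linear program for polyhedral norms, and as a second-order cone program for the Euclidean norm.

By (3.6), its optimal value is at most $c_\beta$. Any feasible solution can be used in the switching rule of Proposition 2.1, with $C_j=S_{\delta_j}$. Whenever $\delta\le\delta_k$, the realized CVaR is then at most $cV(\delta_k)+\varepsilon_T/\alpha$ for all $T$, with probability at least $1-\eta$.

## 4. Entropic and other mixture quasi-convex risk measures

A nominal risk measure is *quasi-convex under mixtures* if

$$
\rho\big(\lambda F+(1-\lambda)H\big)\le\max\{\rho(F),\rho(H)\} \tag{4.1}
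$$

for all laws $F,H$ with bounded support and all $\lambda\in[0,1]$. The entropic risk $\ln E\,e^{Y}$ has this property, because it is an increasing function of an expectation. Weber (2006) connected mixture properties of this kind with dynamic consistency.

**Theorem 4.1.** *For a nominal risk measure $\rho$, the function $G(v)=v$ is a guarantee if and only if $\rho$ is quasi-convex under mixtures. Otherwise, it already fails to be attainable in a two-stage market with two assets and two regimes.*

**Proof.** If (4.1) holds, portfolios attaining $V(C_j)$ satisfy (2.1), and Proposition 2.1 applies.

Conversely, suppose that $G(v)=v$ is attainable in all two-stage markets with two assets and two regimes. By rounding, translation and continuity, it suffices to prove (4.1) for finitely supported $F$ and $H$ with $\kappa:=\rho(H)-\rho(F)>0$.

Take $Y_0\sim F$ and $Y_1\sim H$ on a common probability space. For $x\in[0,1]$, define

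$$
\psi(x)=\rho\big((1-x)Y_0+xY_1\big),\qquad W_x=(1-x)Y_0+xY_1-\psi(x)+\rho(F)+\kappa x .
$$

Then $W_0=Y_0$, $W_1=Y_1$ and $\rho(W_x)=\rho(F)+\kappa x$. After adding one large constant to $Y_0$ and $Y_1$, all $W_x$ are nonnegative.

The function $\psi$ is convex and Lipschitz. Cutting $[0,1]$ where its derivative crosses multiples of $\kappa/2$, we obtain $0=x_0<\dots<x_n=1$ with $\psi'(x_j-)-\psi'(x_{j-1}+)<\kappa$. For $0<z\le1$, it follows that

$$
\begin{aligned}
&\rho\big((1-z)W_{x_{j-1}}+zW_{x_j}\big)-\rho(W_{x_{j-1}})\\
&\qquad\ge z(x_j-x_{j-1})\big(\psi'(x_{j-1}+)-\psi'(x_j-)+\kappa\big)>0 .
\end{aligned}\tag{4.2}
$$

Let $F_j$ be the law of $W_{x_j}$, and let $\mathcal H_j=\operatorname{conv}\{F_j,\dots,F_n\}$. We show by downward induction that $\rho\le\rho(H)$ on $\mathcal H_j$. This is clear for $j=n$.

Suppose that it holds for some $j\ge1$, and take $H'\in\mathcal H_j$ and $\lambda\in(0,1)$. In regime $P_1$, let the two assets lose $W_{x_{j-1}}$ and $W_{x_j}$. In regime $P_2$, let both lose the same amount, with law $H'$.

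Under every mixture of the two regimes, the loss law of asset 2 lies in $\mathcal H_j$. Proposition 2.2 therefore applies with $v_1=\rho(F_{j-1})$, $v_2=\rho(H)$ and weights $(\lambda,1-\lambda)$. By (4.2), inequality (2.2) for $k=1$ forces $\theta_1=(1,0)$. For $k=2$, it then reads

$$
\rho\big(\lambda F_{j-1}+(1-\lambda)H'\big)\le\rho(H).
$$

This completes the induction. Since $F$ and $H$ belong to $\mathcal H_0$, we obtain (4.1). $\square$

## 5. Limits of adaptation

We first examine two simpler rules.

*A fixed portfolio* admits no constant factor. Let two assets have the sure losses $(0,\varepsilon)$ in regime $P_1$ and $(1,\varepsilon)$ in regime $P_2$. Since $V(\{P_1\})=0$, a finite factor requires holding only asset 1. Its risk under $P_2$ is $1$, whereas $V(\operatorname{conv}\{P_1,P_2\})\le\varepsilon$.

*Re-optimization* holds an optimal robust portfolio for the convex hull of the regimes that have occurred. It is suboptimal even if each regime is announced as it begins.

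- In the market of Theorem 3.1, it chooses $z=0$. The estimate leading to (3.3) shows that its factor approaches at least $1+\beta$ as $\varepsilon\to0$ and $u\uparrow v$. At $\beta=0.9$, its excess risk can thus approach 90%, against about 31% for our strategy.
- In the market of Theorem 2.1, inequality (2.4) with $k=1$ forces $p_{jj}\to1$ as $N\to\infty$. In the limit, the realized risk is at least $v_1+\dots+v_n$, while the benchmark is at most $v_n$. Its factor for $\rho^*$ is therefore unbounded.

Next, we show that a single unknown parameter is essential in Theorem 2.2. Let $S_{\delta,\delta'}$ be a two-stage set defined by two constraints, $\|\xi-\xi_0\|\le\delta$ and $\|\xi-\xi_0\|'\le\delta'$. Attainability is defined as before, with the pair $(\delta,\delta')$ in place of $\delta$.

**Proposition 5.1.** *For every $G$, there is a two-stage market with two unknown radii in which $G$ is not attainable for $\rho^*$.*

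**Proof.** We use a halving argument familiar from online covering (Alon et al., 2009). Let $k\ge3$ and $m=2^k$, and take the variables of Lemma 2.1 with $N=k$.

There are $m$ assets, and one regime for each dyadic interval $I=\{a,\dots,b\}$ of $\{1,\dots,m\}$. In this regime, asset $i$ loses $Z_i$ if $i\in I$, and $Z_a$ otherwise. Let $\xi_0$ be the vertex of the full interval. Both norms are weighted $\ell_1$-norms, in which $I$ has the weights $M^a$ and $M^{m+1-b}$, respectively.

For the radii $(2M^i,2M^{m+1-i})$, the scenario set contains every regime with $i\in I$. It gives total weight at most $4/M$ to the other regimes. For large $M$, holding asset $i$ shows that its optimal robust risk is at most $5/4$.

Suppose that $G$ is attainable, and take the strategy for $\varepsilon=1/4$. Draw $i$ uniformly, and let $I_0\supset\dots\supset I_k=\{i\}$ be the dyadic intervals containing it. Run the regimes $I_0,\dots,I_{k-1}$ for $R$ periods each. Let $p_j$ be the average portfolio during regime $I_j$, with the weight outside $I_j$ transferred to the first asset of $I_j$.

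Given $I_j$ and the history up to the end of its phase, $I_{j+1}$ is a uniformly chosen half of $I_j$. Hence

$$
D=\sum_{j<k}\ \sum_{l\in I_j\setminus I_{j+1}}p_{jl}
$$

has mean $k/2$. Since $D\le k$, we get $\Pr[D\ge k/4]\ge1/3$.

The sets $I_j\setminus I_{j+1}$ are disjoint, so $\sum_l\max_jp_{jl}\ge D$. By (2.4) and Lemma A.1, we have $\rho^*(\hat F_{kR})\ge D/2-1/4$ with probability tending to $1$ as $R\to\infty$.

On the other hand, for large $R$, we have $\rho^*(\hat F_{kR})\le G(5/4)+1/4$ with probability at least $3/4$. The three events then intersect, so $k/8\le G(5/4)+1/2$. This is false for large $k$. $\square$

## 6. Conclusions

For bounded nonnegative convex losses and continuous law-invariant coherent risk measures, an unknown radius costs at most a factor $e$ in the long run. This bound is sharp over the class. For CVaR, the exact worst-case factor is below $4/3$, and the required portfolios come from Robust CVaR problems linked by monotonicity constraints. For the entropic risk, there is no cost.

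These constants are worst cases over markets, and they ignore transaction costs. We have not determined the exact factor for individual coherent risk measures other than those treated above, nor the best rate of convergence.

## Appendix A. Mathematical background

Identifying laws with their distribution functions, $d(F,H)=\int|F(y)-H(y)|\,dy$. The laws on $[0,B]$ form a compact set for this distance.

For $\beta\in[0,1)$, $\mathrm{CVaR}_\beta(Y)$ is the largest average of $Y$ over an event of probability $1-\beta$. If $Y$ takes values in $[0,B]$, then (Rockafellar and Uryasev, 2002)

$$
\mathrm{CVaR}_\beta(Y)=\min_{t\in\mathbb R}\Big\{t+\frac1{1-\beta}E(Y-t)_+\Big\}, \tag{A.1}
$$

and the minimum is attained in $[0,B]$.

We use the minimax theorem of Fan (1953) in the following form. Let $K\subset\mathbb R^m$ be compact and convex, and let $C$ be convex. If $f:K\times C\to\mathbb R$ is convex and continuous in its first argument and concave in its second, then $\min_K\sup_Cf=\sup_C\min_Kf$.

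Let $(D_h)$ be a martingale in a separable Hilbert space, starting at $0$, with increments of norm at most $1$. Theorem 3.5 of Pinelis (1994) gives, for $\gamma>0$,

$$
\Pr\big[\|D_h\|\ge\gamma\big]\le2\exp\big(-\gamma^2/(2h)\big). \tag{A.2}
$$

The last lemma says that varying the portfolio within a regime does not reduce the risk.

**Lemma A.1.** *Let $\rho$ be a nominal risk measure, let $P_1,\dots,P_n$ be finitely supported laws on $\mathbb R^m_+$, and let $L(\theta,\omega)=\theta^T\omega$. Suppose that phase $j$ consists of $\lceil\lambda_jR\rceil$ independent draws from $P_j$, where $\lambda_j>0$, and ends at time $T_j$. For any strategy, let $\bar\pi_j$ be the average portfolio of phase $j$. For every $\varepsilon>0$, with probability tending to $1$ as $R\to\infty$,*

$$
\rho(\hat F_{T_k})\ge\rho\left(\frac{\sum_{j\le k}\lambda_jF(\bar\pi_j,P_j)}{\sum_{j\le k}\lambda_j}\right)-\varepsilon,\qquad k=1,\dots,n.
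$$

**Proof.** Group the periods by their phase $j$ and their state $\omega$, and replace each loss by the average loss of its group. The new vector of losses is an average of permutations of the old one. By convexity and law invariance, its risk is not larger.

For each $j$, and each $\omega$ with $P_j(\omega)>0$, consider

$$
\sum_{s\in\text{phase }j}\big(\mathbf 1\{\omega_s=\omega\}-P_j(\omega)\big)\pi_s .
$$

This is a sum of bounded martingale differences, so its second moment is $O(R)$. With probability tending to $1$, all these finitely many vectors have norm at most $R^{2/3}$.

On this event, summing the coordinates shows that group $(j,\omega)$ occupies a fraction $P_j(\omega)+o(1)$ of its phase. It follows that its average loss is $\bar\pi_j^T\omega+o(1)$. The modified empirical law at time $T_k$ is thus within distance $o(1)$ of the stated mixture. The uniform continuity of $\rho$ concludes the proof. $\square$
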